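# Strong Replicability Implies High Probability Testing by a Hybrid Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

Diakonikolas, Gao, Kane, Liu and Ye proved that a strongly $\rho$-replicable tester with $m$ samples yields a tester with $2m$ samples and error $\exp(-\Omega(\rho^{-2}/(\log(1/\rho)\log m)))$. We give a short, elementary proof, consisting of a bound on the effect of deleting one sample and a hybrid argument. The proof analyzes the same reduction and removes the factor $\log(1/\rho)$. With $3m$ samples it also removes the factor $\log m$, giving the optimal error $\exp(-\Omega(\rho^{-2}))$.

## 1 Introduction

A distribution tester uses samples to decide whether an unknown distribution has a property $\mathcal P$ or is far from having it.

**Definition 1.1 ($(\varepsilon,\delta)$-tester).** *A randomized algorithm $\mathcal A$, whose input is a bag of independent samples and whose output is a bit, is an $(\varepsilon,\delta)$-tester for $\mathcal P$ if the following hold.*

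1. ***Completeness:*** *on instances in $\mathcal P$, it outputs $1$ with probability at least $1-\delta$.*
2. ***Soundness:*** *on instances $\varepsilon$-far from $\mathcal P$ in total variation distance, it outputs $1$ with probability at most $\delta$.*

A constant-error tester can be strengthened in two ways. High probability testing [5, 6] makes $\delta$ very small. Replicability [9] asks that two runs with a common random seed agree with probability $1-\rho$, whatever the input distribution. For the standard testing problems, the two requirements have essentially the same sample cost when $\log(1/\delta)=\rho^{-2}$.

Diakonikolas, Gao, Kane, Liu and Ye [4] gave a partial explanation. They introduced *strong* replicability and showed that it implies high probability testing. Their reduction is simple: take a majority vote over random halves of the sample. Its analysis has several stages and loses two logarithmic factors, which raises a question.

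*Is there a direct reason why the vote over random halves concentrates?*

### 1.1 Our Contributions

We first recall the hypothesis.

**Definition 1.2 (Strong replicability [4]).** *An $m$-sample algorithm $\mathcal A$ with seed $r$ is strongly $\rho$-replicable if, for every bag $T$ of size $2m$,*
$$\Pr_{r,S,S'}[\mathcal A(S;r)\ne\mathcal A(S';r)]<\rho,$$
*where $S,S'$ are independent uniform size-$m$ subbags of $T$. If it is also an $(\varepsilon,\delta)$-tester, it is called a strongly $(\varepsilon,\delta,\rho)$-replicable tester.*

Write $H_N=\sum_{j=1}^N 1/j\le 1+\log N$, and set $c=10^{-5}$. We have not optimized constants.

**Theorem 1.3.** *Let $\mathcal A$ be a strongly $(\varepsilon,1/3,\rho)$-replicable tester for $\mathcal P$ with $m$ samples, and let*
$$\exp\left(-\frac{c}{\rho^2H_{2m}}\right)\le\delta<1.$$
*Then $\mathcal P$ has an $(\varepsilon,\delta)$-tester with $2m$ samples. This tester makes at most $\lceil144\log(1/\delta)\rceil$ calls to $\mathcal A$ and spends $O(m)$ additional time per call.*

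This contains the main theorem of [4] (Theorem 1.4 there), with the same sample size, oracle complexity and running time. The exponent improves from $\rho^{-2}/(\log(1/\rho)\log m)$ to $\rho^{-2}/\log m$. A slightly larger sample removes the remaining logarithm.

**Theorem 1.4.** *For every $\eta\in(0,1]$, Theorem 1.3 holds with $\lceil(2+\eta)m\rceil$ samples in place of $2m$ and with $16/\eta$ in place of $H_{2m}$. In particular, $3m$ samples suffice for error $\exp(-\Omega(\rho^{-2}))$.*

Consequently, the lower bounds derived in [4] hold without polylogarithmic losses.

**Table 1.** Lower bounds from Theorem 1.4, for $\varepsilon$ and $\rho$ below a small constant. The middle column is the known sample complexity up to constants, with $L=\log(1/\delta)$. The domain size is $n$, or $n_1\times n_2$ with $n_1\ge n_2$.

| Property | $(\varepsilon,\delta)$-testing | Strongly $\rho$-replicable testing |
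|---|---|---|
| Bias | $\frac{L}{\varepsilon^2}$ (classical) | $\Omega\big(\frac1{\varepsilon^2\rho^2}\big)$ |
| Uniformity | $\frac{\sqrt{nL}+L}{\varepsilon^2}$ [6] | $\Omega\big(\frac{\sqrt n}{\varepsilon^2\rho}+\frac1{\varepsilon^2\rho^2}\big)$ |
| Closeness | $\frac{n^{2/3}L^{1/3}}{\varepsilon^{4/3}}+\frac{\sqrt{nL}+L}{\varepsilon^2}$ [5] | $\Omega\big(\frac{n^{2/3}}{\varepsilon^{4/3}\rho^{2/3}}+\frac{\sqrt n}{\varepsilon^2\rho}+\frac1{\varepsilon^2\rho^2}\big)$ |
| Independence | $\frac{n_1^{2/3}n_2^{1/3}L^{1/3}}{\varepsilon^{4/3}}+\frac{\sqrt{n_1n_2L}+L}{\varepsilon^2}$ [5] | $\Omega\big(\frac{n_1^{2/3}n_2^{1/3}}{\varepsilon^{4/3}\rho^{2/3}}+\frac{\sqrt{n_1n_2}}{\varepsilon^2\rho}+\frac1{\varepsilon^2\rho^2}\big)$ |

The bias and closeness bounds match the strongly replicable testers of [4, Theorem 1.5] up to constants. Hence no conversion using $O(m)$ samples can improve the order of the exponent $\rho^{-2}$.

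**Techniques.** The proof of Theorem 1.3 has two steps.

1. Consider the acceptance probability of the majority of three runs with a common seed. The squared effects of deleting each sample from the pool sum to $O(\rho^2)$.
2. Pass from an ordinary sample to a sample conditioned on failure, one coordinate at a time. Each hybrid consists of two exchangeable blocks. By symmetry, a coordinate in a block of length $j$ carries at most a $1/j$ share of the expected sum in the first step.

### 1.2 Related Work

**The earlier proof.** To our knowledge, the only previous proof is that of [4]. It first converts the tester to an $\ell_1$-replicable one and pairs the sample with an independent copy. A three-step coupling transfers stability to partially revealed pairs, and a truncation argument finds a pair of low influence. Azuma's inequality is then applied in an adaptively chosen order, after which the copy is eliminated.

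We keep the algorithm of [4] and its statistic $F$. The ideas of bounding influences by correlating with a linear form, and of adding the resulting bounds in a harmonic series, also appear there. We do not need the conversion, the pairing, the coupling, the truncation or the adaptive order.

**Stability of subsampling.** Inequality (2) below is essentially the stability bound for bagging of Soloff, Barber and Willett [11]. We combine it with the majority-of-three polynomial, familiar from von Neumann's work on error reduction [12], to obtain a bound linear in $\rho$.

**Concentration.** Sums of squared deletion effects go back to the jackknife and the Efron–Stein inequality [7]. Exponential versions of that inequality appear in [2] and, for deletions, in [1]; we do not use them. Conditioning on the bad event and applying the chain rule for relative entropy is Marton's method [10]. We apply it along hybrids whose symmetry controls each step.

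**Outline.** Section 2 fixes notation. Section 3 proves the deletion bound, and Section 4 proves Theorem 1.3. Appendix A proves Theorem 1.4.

## 2 Preliminaries

Logarithms are natural. As in the proof in [4], samples are i.i.d. from a distribution $\mathbf p$ on a discrete domain $\mathcal X$. For properties of tuples of distributions, a sample may be one draw from each distribution, or a labelled draw from a random one.

A *bag* is a multiset, and we view functions of bags as symmetric functions of tuples. We write $T_{-i}$ for $T$ with its $i$th entry deleted. The notation $S\sim\binom Tm$ means that $S$ consists of the entries of $T$ at a uniformly random set of $m$ positions. Relative entropy is $D(P\|Q)=\mathbb E_P\log(P/Q)$.

We use two standard facts.

**Fact 1 (Hoeffding [8]).** *The average of $I$ i.i.d. bits exceeds its mean by $s>0$ or more with probability at most $e^{-2Is^2}$. The same bound holds for the lower tail.*

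**Fact 2.** *If $h$ is bounded and $D(P\|Q)<\infty$, then*
$$(\mathbb E_Ph-\mathbb E_Qh)^2\le2D(P\|Q)\,(\mathbb E_Ph^2+\mathbb E_Qh^2).$$

*Proof.* Factor $P-Q=(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)$. By Cauchy–Schwarz, the left side is at most $\sum(\sqrt P-\sqrt Q)^2\cdot\sum 2h^2(P+Q)$. The first sum equals $2\,\mathbb E_P[1-\sqrt{Q/P}]$, which is at most $D(P\|Q)$ because $1-u\le-\log u$. ∎

## 3 Strong Replicability and Stability under Deletion

Let $\psi(q)=3q^2-2q^3$, the probability that the majority of three independent bits of mean $q$ is $1$. For a bag $U$ of size at least $m$, define
$$f_r(U)=\mathbb E_{S\sim\binom Um}\mathcal A(S;r),\qquad F(U)=\mathbb E_r f_r(U),\qquad G(U)=\mathbb E_r\psi(f_r(U)).$$
The tester will estimate $F$. The function $G$ appears only in the analysis. It is useful because $\psi$ is flat at $0$ and $1$, so seeds on which the subbags nearly all agree contribute little to its changes.

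**Lemma 3.1.** *If $\mathcal A$ is strongly $\rho$-replicable, then every $T\in\mathcal X^{2m}$ satisfies*
$$|G(T)-F(T)|\le\rho/2\qquad\text{and}\qquad\sum_{i=1}^{2m}\big(G(T)-G(T_{-i})\big)^2\le18\rho^2.$$

*Proof.* Write $q=f_r(T)$ and $q_i=f_r(T_{-i})$. Definition 1.2 says that $\mathbb E_r[q(1-q)]<\rho/2$. The first claim follows from $\psi(q)-q=q(1-q)(2q-1)$.

For the second, fix $r$, draw $S\sim\binom Tm$, and put $a=\mathcal A(S;r)$. Let $\sigma_i=1$ if position $i$ is selected and $\sigma_i=-1$ otherwise. Then $q_i$ is the mean of $a$ conditioned on the event $\sigma_i=-1$, which has probability $1/2$. Thus $q_i=\mathbb E[(1-\sigma_i)a]$, and
$$q_i\le2q,\qquad1-q_i\le2(1-q),\qquad d_i:=q-q_i=\mathbb E[\sigma_i(a-\tfrac12)].\tag{1}$$

Since $\mathbb E[\sigma_i\sigma_j]=-1/(2m-1)$ for $i\ne j$,
$$\mathbb E\Big[\Big(\sum_id_i\sigma_i\Big)^2\Big]=\frac{2m\|d\|_2^2-(\sum_id_i)^2}{2m-1}\le2\|d\|_2^2.$$
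Cauchy–Schwarz gives $\|d\|_2^2=\mathbb E[(a-\frac12)\sum_id_i\sigma_i]\le\|d\|_2/\sqrt2$, so
$$\|d\|_2\le1/\sqrt2.\tag{2}$$

As $s$ moves from $q$ to $q_i$, one of $s$ and $1-s$ decreases, and by (1) the other at most doubles. Hence $0\le\psi'(s)=6s(1-s)\le12q(1-q)$ throughout this interval. Together with (2), this gives
$$\big\|(\psi(q)-\psi(q_i))_{i\le 2m}\big\|_2\le12q(1-q)\|d\|_2\le6\sqrt2\,q(1-q).$$
Averaging over $r$ and using the triangle inequality, we get $\|(G(T)-G(T_{-i}))_{i\le 2m}\|_2\le3\sqrt2\,\rho$. ∎

## 4 Proof of the Main Theorem

The tester is the one from [4], applied directly to $\mathcal A$.

> **Algorithm 1** (Majority over subsamples)
>
> **Input:** a bag $T$ of samples, the tester $\mathcal A$, and a target error $\delta$.
>
> 1. Set $I=\lceil144\log(1/\delta)\rceil$.
> 2. Run $\mathcal A$ on $I$ independent subbags $S\sim\binom Tm$, each time with a fresh seed.
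> 3. Output $1$ if at least half of the runs output $1$, and $0$ otherwise.

The next proposition turns the deletion bound into concentration.

**Proposition 4.1.** *Let $g$ be a bounded real function on bags of sizes $N-1$ and $N$, and put $\Delta_i(T)=g(T)-g(T_{-i})$. Suppose that $\sum_i\Delta_i(T)^2\le v$ for all $T\in\mathcal X^N$, where $v>0$. Then for $T\sim\mathbf p^{\otimes N}$ and $t>0$,*
$$\Pr[g(T)\ge\mathbb Eg(T)+t]\le\exp\left(-\frac{t^2}{4vH_N}\right).$$

*Proof.* Let $\beta$ be the probability of the event, and assume $\beta>0$. Let $X$ have the law of $T$ conditioned on the event. Since $g$ is symmetric, $X$ is exchangeable. Draw $Y\sim\mathbf p^{\otimes N}$ independently, and let $P_j$ be the law of the hybrid
$$(X_1,\dots,X_j,Y_{j+1},\dots,Y_N).$$
The divergence between consecutive hybrids is
$$\kappa_j:=D(P_j\|P_{j-1})=\mathbb E\,D\big(\mathrm{Law}(X_j\mid X_1,\dots,X_{j-1})\,\big\|\,\mathbf p\big).$$
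By the chain rule for relative entropy, $\sum_j\kappa_j=D(P_N\|P_0)=\log(1/\beta)$.

Under $P_j$ the first $j$ coordinates are exchangeable, so $\Delta_1^2,\dots,\Delta_j^2$ have equal means. Likewise, $\Delta_j^2,\dots,\Delta_N^2$ have equal means under $P_{j-1}$. Therefore
$$\mathbb E_{P_j}\Delta_j^2\le\frac vj,\qquad\mathbb E_{P_{j-1}}\Delta_j^2\le\frac v{N-j+1}.$$
The laws $P_j$ and $P_{j-1}$ coincide once coordinate $j$ is deleted, so $g(T_{-j})$ has the same mean under both. Fact 2 now gives
$$\mathbb E_{P_j}g-\mathbb E_{P_{j-1}}g=\mathbb E_{P_j}\Delta_j-\mathbb E_{P_{j-1}}\Delta_j\le\sqrt{2v\kappa_j\Big(\frac1j+\frac1{N-j+1}\Big)}.\tag{3}$$
Summing over $j$ and applying Cauchy–Schwarz,
$$t\le\mathbb E_{P_N}g-\mathbb E_{P_0}g\le\sqrt{4vH_N\log(1/\beta)}.$$
This rearranges to the claim. ∎

*Proof of Theorem 1.3.* If $\delta\ge1/3$, run $\mathcal A$ once. Otherwise $1<\log(1/\delta)\le c/\rho^2$, so $\rho<1/24$. In this case we run Algorithm 1 on $T\sim\mathbf p^{\otimes2m}$. Each subbag takes $O(m)$ time to draw, which gives the stated resource bounds.

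Consider the completeness case. A random size-$m$ subbag of $T$ is an i.i.d. sample from $\mathbf p$, so $\mathbb EF(T)\ge2/3$. If $F(T)\le7/12$, the first part of Lemma 3.1 gives
$$G(T)-\mathbb EG(T)\le-\tfrac1{12}+\rho\le-\tfrac1{24}.$$
By the second part, Proposition 4.1 applies with $g=-G$, $N=2m$ and $v=18\rho^2$. Thus
$$\Pr[F(T)\le7/12]\le\exp\left(-\frac1{24^2\cdot72\,\rho^2H_{2m}}\right)\le\delta^2,\tag{4}$$
where we used $24^2\cdot72<1/(2c)$.

Given $T$, the $I$ outputs are i.i.d. bits of mean $F(T)$. If $F(T)>7/12$, Fact 1 bounds the probability of outputting $0$ by $e^{-I/72}\le\delta^2$. The total error is at most $2\delta^2\le\delta$.

The soundness case is symmetric, using $\mathbb EF(T)\le1/3$, the event $F(T)\ge5/12$, and $g=G$. ∎

**Conclusion.** Strong replicability bounds the effect of deleting samples, and exchangeability turns this bound into concentration. The resulting exponent is optimal with $(2+\eta)m$ samples for any fixed $\eta>0$. We do not know whether the factor $\log m$ can be removed with exactly $2m$ samples. The question from [4] of whether ordinary replicability suffices is not addressed here.

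## A Removing the Last Logarithm

The additional observation is that the divergences $\kappa_j$ are nondecreasing, so spare samples force the first $2m$ of them to be small. This is the usual monotonicity of conditional entropy for stationary sequences [3, Chapter 4].

*Proof of Theorem 1.4.* Put $N=2m$, $M=\lceil(2+\eta)m\rceil$ and $v=18\rho^2$. Run Algorithm 1 on $U\sim\mathbf p^{\otimes M}$. As before, we may assume $\delta<1/3$, so that $\rho<1/24$, and by symmetry we treat only completeness. It suffices to prove the analogue of (4) for $\beta=\Pr[F(U)\le7/12]$.

Assume $\beta>0$, and let $X=(X_1,\dots,X_M)$ be $U$ conditioned on this event. Then $X$ is exchangeable. The numbers
$$\kappa_j=\mathbb E\,D\big(\mathrm{Law}(X_j\mid X_1,\dots,X_{j-1})\,\big\|\,\mathbf p\big),\qquad 1\le j\le M,$$
are nonnegative and sum to $\log(1/\beta)$. Given $X_1,\dots,X_{j-1}$, the variables $X_j$ and $X_{j+1}$ have the same law. By convexity of $D(\cdot\|\mathbf p)$, also conditioning $X_{j+1}$ on $X_j$ cannot decrease its expected divergence from $\mathbf p$. Hence $\kappa_j\le\kappa_{j+1}$, and
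$$\kappa_j\le\frac{\log(1/\beta)}{M-j+1}\le\frac{\log(1/\beta)}{\eta m}\qquad\text{for }j\le N.$$

Form the hybrids $P_0,\dots,P_N$ from $(X_1,\dots,X_N)$ as in Proposition 4.1. The value $F(X)$ is the average of $F$ over the size-$N$ subbags of $X$. Exchangeability therefore gives $\mathbb E_{P_N}F=\mathbb EF(X)\le7/12$, whereas $\mathbb E_{P_0}F\ge2/3$.

The derivation of (3) used only the exchangeability of $X$ and the deletion bound, so it applies here to $g=-G$. With Lemma 3.1, we obtain
$$\frac1{24}\le\mathbb E_{P_0}G-\mathbb E_{P_N}G\le\sqrt{\frac{2v\log(1/\beta)}{\eta m}}\sum_{j=1}^N\Big(\frac1{\sqrt j}+\frac1{\sqrt{N-j+1}}\Big)\le\sqrt{4v\cdot\frac{16}\eta\cdot\log\frac1\beta},$$
since the sum is at most $4\sqrt{2m}$. This is (4) with $16/\eta$ in place of $H_{2m}$. The rest of the proof of Theorem 1.3 is unchanged. ∎
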